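# Convergence of SPSA for Nondifferentiable Convex Functions: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** He, Fu and Marcus stated that projected simultaneous perturbation stochastic approximation (SPSA) converges to a minimizer of any nonconstant convex function on a hyperrectangle. We show that this is false, even in two dimensions with Bernoulli perturbations and exact observations. We then give a short proof of a corrected theorem. Under their gain, perturbation and noise conditions, with the noise centered given the past and the current perturbation, the distance to the set of minimizers tends to zero almost surely if the function is differentiable outside that set. The same holds for every finite convex function if the two evaluation points receive a common, suitably scaled random shift. The proof cancels the noise against a moving comparison point and uses no differential inclusion.

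**Index Terms—** Convex optimization, counterexample, projected stochastic approximation, SPSA, subgradient.

## I. Introduction

The SPSA algorithm of Spall [16] estimates a gradient from two function measurements, whatever the dimension. Its classical convergence analyses, e.g., [2], [16], concern differentiable functions. He, Fu and Marcus [7] considered arbitrary convex functions. They gave a convergence result for a general projected subgradient recursion [7, Prop. 1] and deduced their main theorem on SPSA [7, Prop. 2].

Their argument follows Kushner and Yin [10]. It interpolates the iterates and reflection terms, extracts limit trajectories, identifies a differential inclusion, and studies its stability. This method has since been developed for nonconvex problems [3], [11]. The reflection terms are delicate: Borowski and Miasojedow [1] supply a missing equicontinuity argument for them on a hyperrectangle. The familiar supermartingale proof, based on [13], avoids these steps, but needs a square summability condition that [7] does not assume.

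In this note, we give a direct proof that needs neither limit trajectories nor square summability. **It is not a proof of [7, Prop. 2] as printed, because that statement is false.** Our results are as follows.

1. We prove convergence to the set of minimizers for the general recursion, under hypotheses implied by those of [7, Prop. 1] (Proposition 1).
2. We deduce the same for SPSA when the function is differentiable away from its minimizers. This allows a kink at the optimum, the situation emphasized in [7]. With Bernoulli perturbations, an arbitrary separable convex term is also allowed. A random shift of the evaluation points covers all finite convex functions (Proposition 2).
3. We give an example, satisfying all the hypotheses of [7], in which SPSA converges to a nonoptimal point from every initial point (Proposition 3).

The simplification comes from measuring the distance to a point that moves with the noise. If this point starts slightly inside the feasible set, it stays feasible over a time window. The noise then cancels exactly from the usual subgradient inequality, and no reflection term appears.

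The ingredients have precedents. The squared distance estimate is the classical one for subgradient methods [12]. Subtracting accumulated noise is the perturbed state idea of [10]. Interior points are used to control reflection in [17], and contraction toward an interior point is used in [5]. Our noise estimate adapts the exponential bound of [10, Sec. 5.3]. Randomizing the evaluation point goes back to Gupal [6], and the two-scale shift is, up to using central differences, that of Duchi *et al.* [4]. Bartkutė and Sakalauskas [15] treat SPSA with Gaussian smoothing. Khan and Yuan [8] show that limits of central differences at a fixed point are subgradients in two dimensions, but need not be in three. Our planar example relies instead on the motion of the point. We know of no earlier counterexample to [7, Prop. 2].

To fix notation, let $f:\mathbb R^r\to\mathbb R$ be convex and let $H\subset\mathbb R^r$ be nonempty, compact and convex, with Euclidean projection $\Pi_H$. Put
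$$
f^*=\min_H f,\qquad S=\{x\in H:f(x)=f^*\},\qquad d(x)=\operatorname{dist}(x,S).
$$
The set $S$ is the stationary set $S_H$ of [7]. Starting from $\theta_0\in H$, the algorithm is
$$
\theta_{k+1}=\Pi_H(\theta_k-\alpha_kY_k),\qquad
Y_k=[\Delta_k^{-1}]\Big(G_k+\frac{\xi_k}{2c_k}\Big), \tag{1}
$$
$$
G_k=\frac{f(\theta_k+\beta_kU_k+c_k\Delta_k)-f(\theta_k+\beta_kU_k-c_k\Delta_k)}{2c_k}. \tag{2}
$$
Here $\Delta_k$ is the random perturbation, $[\Delta_k^{-1}]$ is the vector of reciprocals of its entries, and $\xi_k$ is the difference of the two observation errors. The gains $\alpha_k>0$, $c_k>0$ and $\beta_k\ge0$ are deterministic, with $c_k\to0$ and $\beta_k\to0$. **Standard SPSA is the case $\beta_k\equiv0$.**

Let $\mathcal F_k$ be generated by $\theta_0$ and all variables drawn before step $k$, and write $E_k=E[\,\cdot\mid\mathcal F_k]$. The shift $U_k$ is uniform on $[-1,1]^r$ and independent of $(\mathcal F_k,\Delta_k)$.

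## II. Subgradients and the Mean SPSA Direction

We use the following standard facts [14, Secs. 23–25]. The subdifferential $\partial f(x)$ is nonempty and convex, and equals $\{\nabla f(x)\}$ where $f$ is differentiable. The map $\partial f$ is bounded on bounded sets and has a closed graph. In one variable, any selection of subgradients is nondecreasing, and its integrals give the increments of the function.

Set $g_k=E_k\big[[\Delta_k^{-1}]G_k\big]$ and $e_k=g_k-Y_k$. Then (1) becomes
$$
\theta_{k+1}=\Pi_H(\theta_k-\alpha_kg_k+\alpha_ke_k). \tag{3}
$$
We impose the perturbation conditions of [7], without requiring finite support.

- **P)** For some constant $D$, $|\Delta_k|\le D$ and $|[\Delta_k^{-1}]|\le D$. Moreover, $E_k[\Delta_{k,i}/\Delta_{k,j}]=0$ for $i\ne j$.

The correction to [7] is to require any one of the following.

- **C.1)** $\beta_k\equiv0$, and $f$ is differentiable at every point of $H\setminus S$.
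- **C.2)** $\beta_k\equiv0$, and $f(x)=f_0(x)+\sum_i h_i(x_i)$, where all terms are finite and convex and $f_0$ is differentiable at every point of $H\setminus S$. Also, $E_k\big[\Delta_{k,i}/\Delta_{k,j}\bigm||\Delta_{k,i}|\big]=0$ for $i\ne j$.
- **C.3)** $\beta_k>0$ and $c_k/\beta_k\to0$, with no further condition on $f$.

The last requirement in C.2) follows from P) when the entries of $\Delta_k$ are $\pm1$. For $r=1$, C.2) covers every convex $f$. In C.3), one can take $\beta_k=\sqrt{c_k}$.

**Lemma 1:** Assume P) and one of C.1)–C.3). Then $G_k$ and $g_k$ are bounded by a constant. With probability one (w.p. 1), every limit point $(x,g)$ of $(\theta_k,g_k)$ with $x\notin S$ satisfies $g\in\partial f(x)$.

*Proof:* Let $s(x)\in\partial f(x)$ be a Borel selection, such as the subgradient of least norm. Let $L$ bound $|s|$ on a ball containing all points within distance $\sup_k(\sqrt r\beta_k+Dc_k)$ of $H$. Restricting $f$ to a line gives
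$$
G_k=\frac12\int_{-1}^1\Delta_k^\top s(\theta_k+\beta_kU_k+tc_k\Delta_k)\,dt,
$$
so $|G_k|\le DL$ and $|g_k|\le D^2L$. Put $s_k(x)=E\,s(x+\beta_kU_k)$. Integrating out $U_k$ and using $E_k\big[[\Delta_k^{-1}]\Delta_k^\top\big]=I$, we obtain
$$
|g_k-s_k(\theta_k)|\le D^2\sup_{|w|\le Dc_k}|s_k(\theta_k+w)-s_k(\theta_k)|. \tag{4}
$$
Now let $(\theta_k,g_k)\to(x,g)$ along a subsequence, with $x\notin S$.

Under C.1), $s_k=s$. Local boundedness and the closed graph property give $s(x')\to\nabla f(x)$ as $x'\to x$. Hence $g=\nabla f(x)$ by (4).

Under C.2), note that $g_k$ is additive in $f$. As just shown, the contribution of $f_0$ tends to $\nabla f_0(x)$. The contribution of $h_i$ to $G_k$ is $\Delta_{k,i}p_{k,i}$, where $p_{k,i}$ is the average of the right derivative $h_i'$ between the points $\theta_{k,i}\pm c_k|\Delta_{k,i}|$. Conditioning on $|\Delta_{k,i}|$ shows that its contribution to $g_k$ is $E_kp_{k,i}$ in coordinate $i$ and zero elsewhere. This number lies between the values $h_i'(\theta_{k,i}\pm Dc_k)$, so its limit points lie in the interval $\partial h_i(x_i)$. Summing gives $g\in\partial f(x)$.

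Under C.3), a cube of side $2\beta_k$ and its translate by $w$ have a symmetric difference of relative volume at most $\sqrt r|w|/\beta_k$. Thus the right side of (4) is $O(c_k/\beta_k)$. Averaging the subgradient inequality over the cube centered at $\theta_k$ gives
$$
f(y)\ge f(\theta_k)+s_k(\theta_k)^\top(y-\theta_k)-2L\sqrt r\,\beta_k
\qquad\text{for all }y.
$$
Passing to the limit gives $g\in\partial f(x)$. ∎

## III. The General Projected Recursion

In this section, (3) is an arbitrary deterministic recursion with $\theta_0\in H$. Let $t_k=\sum_{i<k}\alpha_i$, and consider the following conditions.

- **A.1)** $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.
- **A.2)** The compact convex set $H$ has nonempty interior.
- **A.3)** The sequence $g_k$ is bounded, and every limit point $(x,g)$ of $(\theta_k,g_k)$ with $x\notin S$ satisfies $g\in\partial f(x)$.
- **A.4)** For some $T>0$,
$$
\lim_{n\to\infty}\ \max_{m\ge n:\ t_m-t_n\le T}\ \Big|\sum_{k=n}^{m-1}\alpha_ke_k\Big|=0.
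$$

Condition A.4) is that of Kushner and Clark [9]. The hypotheses of [7, Prop. 1] imply A.1)–A.4) on almost every path. There, $H$ is a nondegenerate hyperrectangle, $g_k\in\partial f(\theta_k)$, and our $e_k$ is the sum of a bias and a noise that each satisfy A.4).

**Proposition 1:** If $f:\mathbb R^r\to\mathbb R$ is convex and (3) satisfies A.1)–A.4), then $d(\theta_k)\to0$.

The proof is given in the Appendix.

## IV. Convergence of Standard and Shifted SPSA

It remains to verify A.4). We assume the following about the observation noise and the gains.

- **B.1)** $E_k[\xi_k\mid\Delta_k]=0$.
- **B.2)** $E_k\exp(a|\xi_k|)\le K$ for some constants $a,K>0$ and all $k$.
- **B.3)** $\sum_k\exp(-\mu c_k^2/\alpha_k)<\infty$ for every $\mu>0$.

We read the conditional assumptions of [7] as conditional on the whole past. Its martingale difference assumption names no filtration, and B.1) makes it precise. The current perturbation has to be included, since otherwise $\xi_k=\Delta_{k,1}$ could add a bias $1/(2c_k)$ to the first entry of $Y_k$. Condition B.2) follows from the moment generating function bound in [7], because $e^{a|v|}\le e^{av}+e^{-av}$. Condition B.3) is unchanged. The further condition B.4) of [7], on ratios of gains within a time window, is not needed.

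The next lemma handles the direction noise and the observation noise together.

**Lemma 2:** Assume A.1), B.3) and $c_k\to0$. Let $e_k$ be $\mathcal F_{k+1}$-measurable, with $E_ke_k=0$ and $E_k\exp(bc_k|e_k|)\le K'$ for constants $b,K'>0$. Then A.4) holds w.p. 1 with $T=1$.

*Proof:* Working by coordinates, we may assume that $e_k$ is scalar. Comparing power series gives, for $|\lambda|\le bc_k$,
$$
E_k\exp(\lambda e_k)\le1+\frac{\lambda^2}{b^2c_k^2}E_k\exp(bc_k|e_k|)
\le\exp(C\lambda^2/c_k^2),\qquad C=K'/b^2. \tag{5}
$$
For large $j$, the block $I_j=\{k:j\le t_k<j+1\}$ is nonempty and finite, and $\sum_{k\in I_j}\alpha_k\le2$. Let $q_j=\max_{k\in I_j}\alpha_k/c_k^2$. Let $M_j$ be the largest absolute value of a partial sum of $\alpha_ke_k$ over an initial segment of $I_j$.

Fix $\varepsilon>0$ and take $\lambda=\varepsilon/(4Cq_j)$. For large $j$ and $k\in I_j$, we have $\lambda\alpha_k\le\varepsilon c_k^2/(4C)\le bc_k$. Doob's maximal inequality for the exponentials of the partial sums, together with (5), gives
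$$
P(M_j\ge\varepsilon)\le2\exp(-\lambda\varepsilon+2C\lambda^2q_j)
=2\exp\Big(-\frac{\varepsilon^2}{8Cq_j}\Big).
$$
The maxima $q_j$ are attained at distinct indices, so these bounds are summable by B.3). By the Borel–Cantelli lemma, $M_j\to0$ w.p. 1. A sum in A.4) starting in $I_j$ meets only $I_j$ and $I_{j+1}$, so its absolute value is at most $2M_j+M_{j+1}$. ∎

**Proposition 2:** Consider (1)–(2) with $f:\mathbb R^r\to\mathbb R$ convex. Assume A.1), A.2), B.1)–B.3), P), and one of C.1)–C.3). Then, w.p. 1,
$$
d(\theta_k)\to0\qquad\text{and}\qquad f(\theta_k)\to f^*.
$$
In particular, if the minimizer is unique, then $\theta_k$ converges to it w.p. 1.

*Proof:* Lemma 1 gives A.3) and the bound $c_k|e_k|\le C_0+D|\xi_k|/2$ for a constant $C_0$. By B.1), $E_ke_k=0$. By B.2), Lemma 2 applies with $b=2a/D$ and gives A.4). Proposition 1 and the continuity of $f$ finish the proof. ∎

## V. Counterexamples to the Uncorrected Statement

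The requirement that one of C.1)–C.3) hold cannot simply be deleted.

**Proposition 3:** Let $H=[-1,1]^2$ and
$$
f(x,y)=10|2x-y|+3x-y.
$$
Run standard SPSA with $\xi_k=0$, $\alpha_k=(k+1)^{-1}$, $c_k=(k+1)^{-1/6}$, and independent uniform signs $\Delta_{k,i}$. The unique minimizer of $f$ on $H$ is $(-\frac12,-1)$. However, for every $\theta_0\in H$,
$$
\theta_k\to(\tfrac12,1)\quad\text{w.p. 1}.
$$

All hypotheses of [7, Prop. 2] hold here, under any reading of the conditioning on the past. In particular, B.3) holds because $c_k^2/\alpha_k=(k+1)^{2/3}$. Its B.4) holds because each gain varies by a bounded factor on time windows of fixed length.

*Proof:* With $u=2x-y$, we have $f=10|u|+\frac32u+\frac12y$, which identifies the minimizer.

Write $\theta_k=(x_k,y_k)$, $u_k=2x_k-y_k$ and $\sigma_k=\Delta_{k,1}\Delta_{k,2}$. Since $Y_k$ is even in $\Delta_k$, we may compute it with $\Delta_k=(1,\sigma_k)^\top$. This gives
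$$
Y_k=A_k(1,\sigma_k)^\top,\qquad
A_k=10\operatorname{clip}(u_k/c_k;\,2-\sigma_k)+3-\sigma_k, \tag{6}
$$
where $\operatorname{clip}(v;p)=(|v+p|-|v-p|)/2$ is the projection of $v$ onto $[-p,p]$. Thus $|A_k|\le34$. If $|u_k|\ge c_k/2$, then $A_k$ has the sign of $u_k$ and $|A_k|\ge1$.

We first show that the iterates become trapped in the strip $|u_k|\le c_k$. For all large $k$,
$$
34\alpha_k\le\tfrac14,\qquad
\tfrac12c_k+102\alpha_k\le c_{k+1}\le c_k,\qquad
c_k-c_{k+1}\le\tfrac12\alpha_k. \tag{7}
$$
The projection then does not act on the first coordinate. Indeed, its step has length at most $1/4$. If $|x_k|>3/4$, then $u_k$ has the sign of $x_k$ and $|u_k|>1/2$, so the step points inward. The projection multiplies the step in the second coordinate by some $\lambda_k\in[0,1]$. Hence
$$
u_{k+1}=u_k-\alpha_kA_k(2-\lambda_k\sigma_k),\qquad 1\le2-\lambda_k\sigma_k\le3.
$$
If $|u_k|<c_k/2$, then $|u_{k+1}|\le c_{k+1}$ by (7). Otherwise, $u_k$ moves toward zero by at least $\alpha_k$, without crossing it. So $v_k=|u_k|-c_k$ satisfies
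$$
v_{k+1}\le\max\{0,\ v_k-\alpha_k/2\}.
$$
Since $v_k\le3$ and $\sum\alpha_k=\infty$, there is a deterministic $N$ such that $|u_k|\le c_k$ for all $k\ge N$.

For these $k$, the clipping in (6) is inactive, and
$$
y_{k+1}=\Pi_{[-1,1]}(y_k+\alpha_k+\alpha_k\zeta_k),\qquad
\zeta_k=-\sigma_k(3+10u_k/c_k).
$$
Here $|\zeta_k|\le13$ and $E_k\zeta_k=0$. This is recursion (3) for the objective $-y$ on $[-1,1]$. Lemma 2 and Proposition 1 give $y_k\to1$ w.p. 1. Since $u_k\to0$, also $x_k\to\frac12$. ∎

Two steps in [7] fail. Its Lemma 1 applies the limit defining a directional derivative at the moving point $\theta_k$, although this limit is not uniform in the point. In our example, whenever $0<|u_k|\le c_k$ and $\sigma_k=-1$, the gradient exists but
$$
|G_k-\Delta_k^\top\nabla f(\theta_k)|\ge20.
$$
Also, the subgradient chosen in that lemma depends on $\Delta_k$. The condition on the ratios $\Delta_{k,i}/\Delta_{k,j}$ therefore does not give the martingale property claimed in [7, Lemma 2].

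*Remark:* When $S$ is not a singleton, the conclusion in [7] that the iterates converge to a point of $S$ must also be replaced by $d(\theta_k)\to0$. Run standard SPSA on $f(x)=\max\{|x|-1,0\}$ with $H=[-2,2]$. Take $\alpha_k=(k+1)^{-2/3}$ and $c_k=(k+1)^{-1/6}$, and let all $\Delta_k,\xi_k$ be independent uniform signs. The hypotheses of [7] and of Proposition 2 hold.

By the central limit theorem and the zero–one law, the partial sums of the noise terms $\Delta_k\xi_k/(2\sqrt{k+1})$ are unbounded above and below w.p. 1. Suppose that $\theta_k\to z\in S$ on such a path. The projection is then eventually inactive. Since $f$ is monotone near $z$, the central differences are eventually all nonnegative or all nonpositive. Summing (1) shows that $\theta_k$ is unbounded, a contradiction.

## VI. Conclusion

Convexity alone does not make standard SPSA converge to a minimizer, since the iterates can follow a kink uphill. Under the stated gain, perturbation and noise conditions, convergence to the set of minimizers holds in each of the cases C.1)–C.3). The proof consists of a calculation of the mean direction, one maximal inequality, and a squared distance estimate. We do not claim that C.1) and C.2) describe all the functions for which standard SPSA converges.

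## Appendix

*Proof of Proposition 1:* By A.1), A.3) and A.4),
$$
|\theta_{k+1}-\theta_k|\le\alpha_k|g_k|+|\alpha_ke_k|\to0.
$$
Suppose that $\ell=\limsup_k d(\theta_k)>0$, and put
$$
\gamma=\min\{f(x)-f^*:x\in H,\ d(x)\ge\ell/2\}>0.
$$
Let $m\to\infty$ along indices with $d(\theta_m)\to\ell$. For each large such $m$, let $n\le m$ be the smallest index such that
$$
t_m-t_n\le T\qquad\text{and}\qquad d(\theta_k)\ge\ell/2\quad\text{for }n\le k\le m.
$$
Then $n\to\infty$. Put $W_k=\sum_{i=n}^{k-1}\alpha_ie_i$ and $\eta=\max_{n\le k\le m}|W_k|$. By A.4), $\eta\to0$.

Fix a closed ball in $H$ with center $x^0$ and radius $\rho>0$. Let $z\in S$ be nearest to $\theta_n$, and define the comparison points
$$
z_k=z+\frac\eta\rho(x^0-z)+W_k,\qquad n\le k\le m.
$$
Once $\eta\le\rho$, convexity shows that $H$ contains the ball of radius $\eta$ about $z+(\eta/\rho)(x^0-z)$. Thus $z_k\in H$, and $\max_k|z_k-z|\to0$.

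Since $z_{k+1}=z_k+\alpha_ke_k$ and $\Pi_H$ is nonexpansive, the noise cancels:
$$
\begin{aligned}
|\theta_{k+1}-z_{k+1}|^2
&\le|\theta_k-z_k-\alpha_kg_k|^2\\
&=|\theta_k-z_k|^2-\alpha_k\big[\,2g_k^\top(\theta_k-z_k)-\alpha_k|g_k|^2\,\big].
\end{aligned} \tag{8}
$$
For large $m$, the bracket is at least $\gamma$ for all $n\le k<m$. Otherwise, a subsequence of the offending triples $(\theta_k,g_k,z_k)$ would converge to some $(x,g,x^*)$ with $d(x)\ge\ell/2$, $x^*\in S$ and $2g^\top(x-x^*)\le\gamma$. This is impossible, because A.3) gives $g^\top(x-x^*)\ge f(x)-f^*\ge\gamma$.

Summing (8) therefore yields
$$
d(\theta_m)^2\le d(\theta_n)^2-\gamma(t_m-t_n)+o(1).
$$
By the minimality of $n$, either $t_m-t_n>T-\alpha_{n-1}$, or $d(\theta_{n-1})<\ell/2$ and hence $d(\theta_n)\le\ell/2+o(1)$. In both cases $d(\theta_n)\le\ell+o(1)$. Letting $m\to\infty$ gives
$$
\ell^2\le\max\{\ell^2-\gamma T,\ \ell^2/4\},
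$$
a contradiction. ∎

## References

[1] M. Borowski and B. Miasojedow, "Convergence of projected stochastic approximation algorithm," arXiv:2501.08256, 2025.

[2] H. F. Chen, T. E. Duncan, and B. Pasik-Duncan, "A Kiefer–Wolfowitz algorithm with randomized differences," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453, 1999.

[3] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, pp. 119–154, 2020.

[4] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inform. Theory*, vol. 61, pp. 2788–2806, 2015.

[5] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2005, pp. 385–394.

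[6] A. M. Gupal, "A method for the minimization of almost-differentiable functions," *Cybernetics*, vol. 13, pp. 115–117, 1977.

[7] Y. He, M. C. Fu, and S. I. Marcus, "Convergence of simultaneous perturbation stochastic approximation for nondifferentiable optimization," *IEEE Trans. Automat. Contr.*, vol. 48, pp. 1459–1463, 2003.

[8] K. A. Khan and Y. Yuan, "Constructing a subgradient from directional derivatives for functions of two variables," arXiv:2001.10670, 2020.

[9] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer, 1978.

[10] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer, 2003 (1st ed., 1997).

[11] S. Majewski, B. Miasojedow, and E. Moulines, "Analysis of nonsmooth stochastic approximation: The differential inclusion approach," arXiv:1805.01916, 2018.

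[12] B. T. Polyak, "A general method of solving extremum problems," *Soviet Math. Dokl.*, vol. 8, pp. 593–597, 1967.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

[14] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[15] V. Bartkutė and L. Sakalauskas, "Simultaneous perturbation stochastic approximation for Lipschitz functions" (in Lithuanian), *Liet. Mat. Rink.*, vol. 44, special issue, pp. 603–608, 2004.

[16] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[17] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, vol. 9, pp. 163–177, 1979.
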